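\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\KL}[2]{\mathrm{D}(#1\,\|\,#2)}
\newcommand{\Hel}{\mathrm{h}^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ifn}{\mathbf{1}}

\begin{document}

\title{Sharp finite-sample anti-concentration from conditional marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that when independent variables are conditioned on their sum exceeding a threshold, their total correlation is at most a fraction $1/e$ of the tail exponent, up to a lower-order term. The conditional marginals therefore determine the exponent within a factor $e/(e-1)$. This factor is optimal, and at most tail levels it improves to $1+o(1)$. The bounds are uniform in the sample size and assume nothing about the distributions.
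\end{abstract}

\vspace{2em}
Conditioning an independent sample on a rare event changes the law of each observation, and it also makes the observations dependent. The first effect alone gives an upper bound on the probability of the event. For the simplest rare event, that a sum is large, how much of the exponent can this bound miss?

\section{Setup}

Let $Z_1,\dots,Z_n$ be independent real random variables with laws $P_i$ and joint law $P$. Take a threshold $t$ for which $E_t:=\{\sum_i Z_i\ge t\}$ has positive probability. Write $\mu_t:=P(\,\cdot\mid E_t)$, and let $\omega_{t,1},\dots,\omega_{t,n}$ be its marginals. With $\mathrm{D}$ denoting relative entropy, the \emph{tail exponent} (or \emph{level}), the \emph{marginal rate} and the \emph{total correlation} are
\[
\ell(t):=-\ln P(E_t),\qquad
I(t):=\sum_{i}\KL{\omega_{t,i}}{P_i},\qquad
T(t):=\KL{\mu_t}{\omega_{t,1}\otimes\dots\otimes\omega_{t,n}} .
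\]
We omit $t$ when it is fixed. The letter $C$ denotes universal constants.

\begin{theorem}[\citealp{Csiszar84}; see also \citealp{Bal20}]
\label{thm:identity}
For every product distribution $Q=\bigotimes_i Q_i$, we have $\KL{\mu_t}{Q}=T+\sum_i\KL{\omega_{t,i}}{Q_i}$. In particular,
\[
\ell=I+T \qquad\text{and}\qquad T=\min_{Q\text{ product}}\KL{\mu_t}{Q}.
\]
\end{theorem}

This is the chain rule, and it holds for any event. It gives the concentration bound $P(E_t)\le e^{-I}$, with slack $T$. \citet{Bal20} pairs that bound with a lower bound in which $T$ is replaced by the sum of the entropies of the marginals. That sum can be arbitrarily large while $\ell$ stays fixed. We ask for a lower bound in terms of $I$ alone.

\paragraph*{Half-spaces.}
Let $X_1,\dots,X_n$ be i.i.d.\ on any measurable space, and let $\cA=\{Q:\E_Q f\ge t/n\}$ be a half-space of distributions. The empirical measure lies in $\cA$ exactly when $E_t$ occurs for $Z_i=f(X_i)$. All densities involved depend on $X_i$ only through $Z_i$. So in the notation of \citet{Bal20}, $I$ is $n$ times the relative entropy of $\omega_{\cA}$ from the law of $X_1$, and $T=\KL{\mu_{\cA}}{\omega_{\cA}^n}$.

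For an intersection of two half-spaces, no lower bound in terms of $I$ exists. Fair signs conditioned to have sum zero give $I=0$ and $\ell\sim\frac12\ln n$ for even $n$.

\section{Main results}

\subsection{A sharp bound on the total correlation}

For a single half-space, the marginals account for a fixed share of the exponent.

\begin{theorem}
\label{thm:main}
For any $n$, any distributions $P_1,\dots,P_n$ and any threshold,
\begin{equation}
\label{eq:main}
T\le\frac{\ell}{e}+C\,\ell^{5/6}\ln(2+\ell).
\end{equation}
Consequently,
\begin{equation}
\label{eq:twosided}
I\;\le\;-\ln\Pr\Big(\sum_i Z_i\ge t\Big)\;\le\;\frac{e}{e-1}\,I+C(1+I)^{5/6}\ln(2+I).
\end{equation}
\end{theorem}

The constants $1/e$ and $e/(e-1)$ cannot be lowered, even for i.i.d.\ variables.

\begin{theorem}
\label{thm:sharp}
Take the threshold $t=0$.
\begin{enumerate}[1)]
\item Given $L\ge1$, define $\alpha,\beta>0$ by $1-e^{-\beta}=e^{-L-1}$ and $e^{-\alpha-\beta}=(1-1/e)e^{-L}$. Let the $Z_i$ be i.i.d., equal to $-1$ with probability $\alpha/n$, to $n$ with probability $\beta/n$, and to $0$ otherwise. As $n\to\infty$, $\ell$ tends to $L$ and $T$ tends to a limit within $C$ of $L/e$.
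\item There is one distribution on $\mathbb R$ whose i.i.d.\ samples satisfy $\ell\to\infty$ and $T/\ell\to1/e$ along a sequence of sample sizes.
\end{enumerate}
\end{theorem}

The event in part (1) can happen in two ways: some variable jumps to $n$, or every variable avoids $-1$. The conditional law mixes these with weights $1/e$ and $1-1/e$, and the choice between them makes the coordinates dependent. For large $n$ the mean of $Z_i$ is positive, so the half-space contains the law of $Z_i$ and the Sanov--Chernoff rate is zero. Thus \eqref{eq:twosided} fails, with any constants, if the conditional marginal is replaced by the I-projection.

\subsection{Exactness at most tail levels}

The example requires two mechanisms to be finely balanced. Whatever the distributions, such a balance can occur at only a small fraction of the levels.

\begin{theorem}
\label{thm:typical}
Fix any $n$, any $P_1,\dots,P_n$ and any $L\ge2$. There is a union $\mathcal E$ of at most $CL^{11/12}\ln L$ intervals of length one such that every threshold with $\ell(t)\in[0,L]\setminus\mathcal E$ satisfies
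\[
I(t)\le\ell(t)\le I(t)+CL^{11/12}\ln L .
\]
\end{theorem}

If the sum has no atoms, every positive level is attained. A level drawn uniformly from $(0,L]$ then has $\E\,\ell=L/2$ and $\E\,T=O(L^{11/12}\ln L)$.

\subsection{A consequence for simulation}

Let $Q$ be a product distribution equivalent to $P$. The importance sampling estimate $\hat p_N$ of $p=P(E_t)$ is the average of $\ifn_{E_t}\,dP/dQ$ over $N$ independent draws from $Q$. The choice $Q=P$ needs about $1/p$ draws. The best choice needs $p^{-1/e+o(1)}$ draws in the worst case.

\begin{corollary}
\label{cor:is}
The following hold when $\ell$ in (1) and $L$ in (2) exceed a universal constant.
\begin{enumerate}[1)]
\item For any $P_1,\dots,P_n$ and $t$, there is a product $Q$ such that $\E|\hat p_N/p-1|\le3e^{-\sqrt\ell}$ whenever $\ln N\ge\ell/e+C\ell^{5/6}\ln\ell$.
\item In the example of Theorem~\ref{thm:sharp}(1) with $n$ large, every product $Q$ has $\Pr(\hat p_N<0.9p)\ge1/5$ whenever $\ln N\le L/e-L^{2/3}$.
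\end{enumerate}
\end{corollary}

\section{Discussion}

The proof of Theorem~\ref{thm:main} reveals the few variables that are very large and compares the rest with an exponential tilt. The tilt parameter depends on what was revealed. To leading order, the total correlation is bounded by the information that the coordinates carry, one at a time, about this random parameter. The constant $1/e$ comes from the following bound on that information.

Here and below, a \emph{density} is a positive function with mean one under a given base distribution, and $\KL{r}{q}:=\E[r\ln(r/q)]$ for densities $r,q$.

\begin{lemma}
\label{lem:arc}
Let $f$ be a density for a finitely supported base distribution. Put $D:=\KL{f}{1}$ and $r_\lambda:=f^\lambda/\E f^\lambda$. There are densities $\bar q$ and $m$ such that, for all $\lambda\in[0,1]$:
\begin{enumerate}[1)]
\item $\KL{r_\lambda}{\bar q}\le D/e$;
\item $\KL{r_\lambda}{m}\le D$ and $r_\lambda\le e(1+D)\,m$.
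\end{enumerate}
\end{lemma}

By part (1), an exponential arc viewed as a channel has capacity at most $1/e$ times the relative entropy between its ends. The limiting extremal case is the Poisson channel without dark current, whose capacity is $1/e$ times the peak intensity \citep{Kabanov78,Davis80}. We reduce to that case using the standard formula for relative entropy in terms of hazard rates. The density in part (2) is suggested by the integral form of Carleman's inequality \citep{Carleson54}.

The closest work is \citet{Bal26}, which studies the share $T/\ell$ for i.i.d.\ samples. On a finite alphabet, it bounds $T$ by the method of types and finds the limiting share for half-spaces in the central limit regime. It notes that this limit is not a bound at finite $n$. The limit is about $0.54$ at probability $1/2$, so \eqref{eq:main} needs some error term. That paper also explains how separated modes create dependence, for instance in unions of half-spaces. Theorem~\ref{thm:sharp} produces this effect inside one half-space.

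For weighted sums of fair signs, \citet[Theorem~1.1]{KK19} show that the level-one inequality is tight up to a constant. In our notation this says $I\ge c\,\ell$ when $p\le1/2$, for some universal $c>0$. For arbitrary i.i.d.\ variables, \citet{HK97} construct a truncated exponential bound $F$ with $cF^2\le p\le2F$, and show that both ends are achievable. Their $F$ thus determines the exponent within a factor $2$, compared with $e/(e-1)\approx1.58$ for $I$. It is, however, explicit in the law of the summands, whereas $I$ is defined through the conditional law. We know of no earlier comparison of $I$ and $\ell$ that holds for all distributions.

Truncation followed by tilting is classical, as is the competition between one large jump and a collective deviation \citep{Nagaev79}. \citet{BRR16} study the product of the conditional marginals as a proposal for importance sampling. The link between relative entropy and sample size is due to \citet{CD18}, whose truncation argument we use for Corollary~\ref{cor:is}. We do not claim that the error exponents $5/6$ and $11/12$ are optimal.

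\section{Proofs}

\paragraph*{Elementary inequalities.}
Write $\phi(x):=x\ln x-x+1\ge0$, so that $\KL{r}{1}=\E\phi(r)$, and write $\Hel(r,q):=\E(\sqrt r-\sqrt q)^2\le\KL rq$. If $\psi:=\ln(r/q)\le B$, then
\begin{equation}
\label{eq:elem}
\E[r\psi^2]\le(2+B)\,\KL rq,\qquad \KL rq\le(2+B)\,\Hel(r,q).
\end{equation}
Both follow by integrating against $r$ the scalar inequalities\footnote{For $\psi\le0$, compare Taylor series in $-\psi$. For $\psi\ge0$, the left inequality is $\tanh(\psi/2)\le\psi/2$. For the right one, put $z=e^{-\psi/2}$. The difference of the two sides is $(1-z)(3-z)-\psi z(2-z)$, which is at least $(1-z)^3$ because $\psi z\le1-z^2$.}
\[
\frac{\psi^2}{2+\psi_+}\le e^{-\psi}-1+\psi\le(2+\psi_+)(1-e^{-\psi/2})^2 .
\]

\paragraph*{Normalization.}
Round each $Z_i$ up to a multiple of $2^{-k}$ and clip it to $[-k,k]$. As $k\to\infty$, the indicator of the rounded event converges pointwise to that of $E_t$. Hence $\ell(t)$ converges, as do the bounded functions $d\omega_{t,i}/dP_i=P(E_t\mid Z_i)/P(E_t)$, and therefore $I(t)$ and $T(t)$. We will only consider finitely many thresholds at a time, so we may assume that each $Z_i$ has finite support.

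Fix $L$ larger than a suitable universal constant, and set
\[
K:=L^{1/3},\qquad s:=L^{-1/6},\qquad \delta:=10L^{2/3}\ln L .
\]
Append $\lceil2L\rceil$ independent dummy variables, uniform on $\{0,\varepsilon\}$. For small $\varepsilon>0$ this changes none of the events considered, and so none of $\ell,I,T$.

For $a\ge0$, the equation $\E\exp\min(aZ_i-c_i,K)=1$ has a unique solution $c_i$, which is continuous in $a$. The sum of the relative entropies of these densities from $1$ is continuous in $a$ and vanishes at $a=0$. It exceeds $L$ for large $a$, since each dummy contributes $\ln2$ in the limit. Choose $a>0$ at which it equals $L$. Replace $Z_i$ by $aZ_i-c_i$, and transform the thresholds accordingly.

For $\lambda\in[0,1]$, define
\[
Y_i:=\min(Z_i,K),\quad \Lambda_i(\lambda):=\ln\E e^{\lambda Y_i},\quad r_{i,\lambda}:=e^{\lambda Y_i-\Lambda_i(\lambda)},\quad \kappa_i(\lambda):=\KL{r_{i,\lambda}}{1}.
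\]
Then $\kappa_i=\lambda\Lambda_i'-\Lambda_i$ is nondecreasing. With $D_i:=\kappa_i(1)$, we have arranged that $\Lambda_i(0)=\Lambda_i(1)=0$ and $\sum_iD_i=L$. Moreover,
\begin{equation}
\label{eq:basic}
D_i\le K,\qquad r_{i,\lambda}\le e^K,\qquad -D_i\le\Lambda_i\le0,\qquad \sum_i\Pr(Z_i>K)\le Le^{-K}.
\end{equation}
The first two hold because $\lambda K-\Lambda_i(\lambda)$ is nondecreasing and equals $K$ at $\lambda=1$. The third follows from convexity and $\Lambda_i'(1)=D_i$. The last follows from $D_i\ge\phi(e^K)\Pr(Z_i>K)$.

\paragraph*{Patterns.}
A \emph{pattern} $\pi=(J,(z_i)_{i\in J})$ is a set of indices $J$ together with a value $z_i>K$ in the support of $Z_i$ for each $i\in J$. The pattern $\Pi$ of the sample records the coordinates that exceed $K$. To assign costs to patterns, let
\[
\tau(z):=\min_{|U|\le L}\sum_{j\notin U}\Pr(Z_j\ge z),\qquad
\tau_i(z):=\begin{cases}\max\{\Pr(Z_i\ge z),\tau(z)\}&\text{if }D_i\le1,\\ \Pr(Z_i\ge z)&\text{if }D_i>1,\end{cases}
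\]
and $g_i(z):=L^{-3}\max\{e^K,\min\{e^L,1/\tau_i(z)\}\}$. Define
\begin{gather*}
c(\pi):=\sum_{i\in J}\ln g_i(z_i),\qquad
R_J(v):=\max_{\lambda\in[0,1]}\Big(\lambda v-\sum_{i\notin J}\Lambda_i(\lambda)\Big),\\
F_\pi(t):=c(\pi)+R_J\Big(t-\sum_{i\in J}z_i\Big).
\end{gather*}
Note that $R_J(v)\ge\max(0,v)$. Dummies never exceed $K$, so for a pattern $\sum_{i\notin J}\Lambda_i$ is strictly convex. The maximizer $\lambda_\pi(t)$ in $F_\pi(t)$ is therefore unique, and $F_\pi$ is convex with derivative $\lambda_\pi$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $T\le\ell$, we may assume that $\ell$ is large. Take $L=\ell$. Apply Lemma~\ref{lem:arc} to $f=r_{i,1}$ to obtain $\bar q_i$ and $m_i$, and put $q_i:=(1-s)\bar q_i+sm_i$. Then $r_{i,\lambda}\le e(1+K)q_i/s\le Lq_i$ for all $\lambda$, and
\begin{align*}
T&\stackrel{(a)}{\le}(1+2s\ln L)\max_{\lambda\in[0,1]}\sum_i\KL{r_{i,\lambda}}{q_i}+\frac{2\delta}{s}\\
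&\stackrel{(b)}{\le}(1+2s\ln L)\Big(\frac1e+s\Big)\sum_iD_i+\frac{2\delta}{s}
=\frac Le+O(L^{5/6}\ln L).
\end{align*}
Here (a) is Lemma~\ref{lem:transfer} below, and (b) uses Lemma~\ref{lem:arc} and convexity of relative entropy. This proves \eqref{eq:main}. Since $\ell=I+T$, it implies $\ell\le C(1+I)$. Substituting this into the error term gives \eqref{eq:twosided}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arc}]
\emph{A scalar inequality.} Let $d(h,b):=h\ln(h/b)-h+b$. For $a\in(0,1)$, let $b(a)$ be the unique $b\in(a,1)$ with $d(a,b)=d(1,b)$, and set $b(1)=1$. We claim that
\begin{equation}
\label{eq:scalar}
d(h,b(a))\le\phi(a)/e\qquad\text{for all }h\in[a,1].
\end{equation}
By convexity in $h$, it suffices to bound the common value at the endpoints. Write $a=1-x$ and $b(a)=1-yx$ with $y\in(0,1)$. That value is
\[
y\,d(a,b)+(1-y)\,d(1,b)=y\,\phi(1-x)-\phi(1-yx).
\]
Now $\phi(1-x)=\sum_{k\ge2}x^k/(k(k-1))$, and these coefficients sum to one. Both $x^k$ and $y^k$ decrease in $k$, so Chebyshev's sum inequality gives $\phi(1-yx)\ge\phi(1-y)\phi(1-x)$. Since $y-\phi(1-y)=-(1-y)\ln(1-y)\le1/e$, \eqref{eq:scalar} follows.

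\emph{Hazard rates.} Represent the atoms of the base distribution by subintervals of $(0,1]$, ordered so that $f$ is a nonincreasing step function. It suffices to construct $\bar q$ and $m$ on $(0,1]$: averaging them over each subinterval preserves all the claims, by Jensen's inequality.

For a density $q$ bounded away from $0$ and $\infty$, put $\hat q(u):=\int_0^uq$ and $h_q(u):=uq(u)/\hat q(u)$. Then
\begin{equation}
\label{eq:cdf}
\hat q(u)=\exp\Big(-\int_u^1h_q(v)\,\frac{dv}v\Big).
\end{equation}
For two such densities, write $\ln(r/q)=\ln(h_r/h_q)+\ln(\hat r/\hat q)$ and integrate the second term against $r$ by parts. The boundary terms vanish, leaving
\begin{equation}
\label{eq:hazard}
\KL rq=\int_0^1d(h_r,h_q)\,\hat r(u)\,\frac{du}u .
\end{equation}
In particular, $D=\int_0^1\phi(h_f)\hat f\,du/u$.

Let $r=r_\lambda$. Since $r$ is nonincreasing, $h_r\le1$. Since $f/r$ is nonincreasing, $\hat f\ge\hat r f/r$, which says $h_f\le h_r$. By \eqref{eq:cdf}, it follows that $\hat r\le\hat f$.

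\emph{Part (1).} Define $\bar q$ through \eqref{eq:cdf} by $h_{\bar q}:=b(h_f)$. The function $h_f$ is bounded away from zero and equals $1$ near $u=0$, so $\bar q$ is a density bounded away from $0$ and $\infty$. By \eqref{eq:hazard} and \eqref{eq:scalar},
\[
\KL{r}{\bar q}\le\frac1e\int_0^1\phi(h_f)\,\hat f\,\frac{du}u=\frac De .
\]

\emph{Part (2).} Put $m_0:=e^{h_f-1}\hat f/u$ and $m:=m_0/\int m_0$. On $[0,1]$ we have $e^{h-1}-h\le(1-h)^2/2\le\phi(h)$, so
\[
\int_0^1m_0=1+\int_0^1(e^{h_f-1}-h_f)\,\hat f\,\frac{du}u\le1+D.
\]
Hence $r\le\hat r/u\le\hat f/u\le e\,m_0\le e(1+D)m$. Next, $\ln m_0$ is the derivative of $u\ln(\hat f/u)$. So Jensen's inequality gives, for every $u$,
\[
\int_0^u\ln r\le u\ln\frac{\hat r(u)}u\le u\ln\frac{\hat f(u)}u=\int_0^u\ln m_0 .
\]
Since $r$ is a nonnegative combination of indicators of intervals $(0,u]$, we get $\int r\ln(r/m_0)\le0$. Thus $\KL rm\le\ln(1+D)\le D$.
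\end{proof}

\begin{lemma}
\label{lem:transfer}
Suppose $\ell=\ell(t)\le L$. Then
\begin{equation}
\label{eq:active}
\mu_t\big(F_\Pi(t)>\ell+\delta\big)\le e^{1-\delta}.
\end{equation}
Let $q_i$ be densities with $r_{i,\lambda}\le Lq_i$ for all $i,\lambda$, and put $W(\pi):=(1+2s\ln L)\sum_{i\notin J}\KL{r_{i,\lambda_\pi(t)}}{q_i}$. There is a product distribution $Q$, equivalent to $P$, such that
\begin{equation}
\label{eq:moment}
\E_{\mu_t}\exp\Big(s\ln\frac{d\mu_t}{dQ}-sW(\Pi)\Big)\le e^{2\delta}.
\end{equation}
In particular, $T(t)\le\E_{\mu_t}W(\Pi)+2\delta/s$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
On the event $\Pi=\pi$, write $\lambda=\lambda_\pi(t)$ and define
\[
G:=c(\pi)+\sum_{i\notin J}\ln r_{i,\lambda}(Z_i),\qquad
\Psi:=\sum_{i\notin J}\ln\frac{r_{i,\lambda}(Z_i)}{q_i(Z_i)} .
\]
On this event $Y_i=Z_i$ for $i\notin J$. So Lemma~\ref{lem:cost}(2) below gives
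\begin{equation}
\label{eq:G}
G\ge F_\Pi(t)\ge\ell-\delta\qquad\text{on }E_t .
\end{equation}
Since $s\ln L\le1$ and $e^x\le1+x+x^2$ for $x\le1$, \eqref{eq:elem} gives
\[
\ln\E\big[r_{i,\lambda}\,(r_{i,\lambda}/q_i)^s\big]\le s(1+2s\ln L)\,\KL{r_{i,\lambda}}{q_i}.
\]
Now split an expectation under $P$ according to the pattern, and drop the constraints $Z_i\le K$ for $i\notin J$. By independence, both $\E_Pe^{G}$ and $\E_Pe^{G+s\Psi-sW(\Pi)}$ are at most
\[
\sum_\pi\prod_{i\in J}\Pr(Z_i=z_i)\,g_i(z_i)=\prod_i\big(1+\E[g_i(Z_i);Z_i>K]\big)\le e,
\]
where the last step is Lemma~\ref{lem:cost}(1). Using \eqref{eq:G} and $d\mu_t/dP=e^\ell\ifn_{E_t}$, we obtain
\begin{equation}
\label{eq:twomoments}
\E_{\mu_t}e^{F_\Pi(t)}\le e^{\ell+1},\qquad \E_{\mu_t}e^{s\Psi-sW(\Pi)}\le e^{\delta+1}.
\end{equation}
The first bound gives \eqref{eq:active} by Markov's inequality.

Let $dQ_i/dP_i$ be proportional to $q_i\ifn(Z_i\le K)+g_i\ifn(Z_i>K)$. By Lemma~\ref{lem:cost}(1), the product of the normalizing constants is at most $e$. So $\ln(dQ/dP)\ge G-\Psi-1$, and \eqref{eq:G} gives $\ln(d\mu_t/dQ)\le\Psi+\delta+1$ on $E_t$. The second bound in \eqref{eq:twomoments} now gives \eqref{eq:moment}, because $(1+s)(\delta+1)\le2\delta$. The last claim follows from Jensen's inequality and Theorem~\ref{thm:identity}.
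\end{proof}

\begin{lemma}
\label{lem:cost}
The pattern costs have the following properties.
\begin{enumerate}[1)]
\item $\sum_i\E[g_i(Z_i);Z_i>K]\le1$.
\item If $\ell(t)\le L$, then $F_\pi(t)\ge\ell(t)-\delta$ for every pattern $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
\emph{Part (1).} We first show that $\sum_i\Pr(\tau_i(Z_i)\le x)\le(2L+1)x$ for $x>0$. Each term is at most $x$, because $\tau_i(z)\ge\Pr(Z_i\ge z)$. At most $L$ indices have $D_i>1$, so these contribute at most $Lx$. If the other indices contribute at all, there is a least $z_0$ in the union of the supports with $\tau(z_0)\le x$. Let $U$ attain the minimum defining $\tau(z_0)$. The indices in $U$ contribute at most $Lx$, and all remaining indices contribute at most $\sum_{i\notin U}\Pr(Z_i\ge z_0)\le x$.

Together with \eqref{eq:basic}, this gives
\[
L^3\sum_i\E[g_i(Z_i);Z_i>K]\le e^K\cdot Le^{-K}+\int_{e^K}^{e^L}\frac{2L+1}{y}\,dy\le L^3 .
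\]

\emph{Part (2).} Suppose that $F_\pi(t)<\ell-\delta$, where $\ell=\ell(t)\le L$. Put
\[
k:=|J|,\qquad v:=t-\sum_{i\in J}z_i,\qquad \sigma:=\sqrt{(K+2)L}\le2L^{2/3}.
\]
We have $c(\pi)<L-\delta$ and $\ln g_i\ge K-3\ln L\ge K/2$. It follows that $k\le2L^{2/3}$, and that the cap $e^L$ is not reached in any $g_i(z_i)$. Therefore
\begin{equation}
\label{eq:prodtau}
\prod_{i\in J}\tau_i(z_i)\ge L^{-3k}e^{-c(\pi)} .
\end{equation}
Also,
\begin{equation}
\label{eq:margin}
v\le R_J(v)<L-\delta-k(K-3\ln L)\le L-kK-2\sigma .
\end{equation}

\emph{The truncated coordinates.} Let $J'$ be any set of $k$ indices, and let $V:=\sum_{j\notin J'}Y_j$. We claim that
\begin{equation}
\label{eq:revchernoff}
\Pr(V\ge v)\ge\tfrac14\exp(-R_{J'}(v)-4\sigma).
\end{equation}
Let $P_\lambda$ have density $e^{\xi_\lambda}$ with respect to $P$, where $\xi_\lambda:=\sum_{j\notin J'}\ln r_{j,\lambda}=\lambda V-\sum_{j\notin J'}\Lambda_j(\lambda)$. By \eqref{eq:elem} and \eqref{eq:basic}, $\xi_\lambda$ has variance at most $\sigma^2$ under $P_\lambda$. Under $P_1$, the variable $\xi_1=V$ has mean $\sum_{j\notin J'}D_j\ge L-kK$. So \eqref{eq:margin} and Chebyshev's inequality give $P_1(V\ge v)\ge3/4$.

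If $P_0(V\ge v)\ge1/2$, then \eqref{eq:revchernoff} holds. Otherwise choose $\lambda\in(0,1)$ with $P_\lambda(V\ge v)=1/2$. The event $V\ge v$ is the event $\xi_\lambda\ge x$, where $x:=\lambda v-\sum_{j\notin J'}\Lambda_j(\lambda)\le R_{J'}(v)$. Some interval of length $4\sigma$ contains $\xi_\lambda$ with $P_\lambda$-probability at least $3/4$, and it must contain a point below $x$. Hence $P_\lambda(x\le\xi_\lambda\le x+4\sigma)\ge1/4$. Changing measure back to $P$ proves \eqref{eq:revchernoff}.

\emph{Relocating the large values.} Let $J_0:=\{i\in J:\tau_i(z_i)=\Pr(Z_i\ge z_i)\}$. Each $i\in J\setminus J_0$ has $D_i\le1$ and $\tau_i(z_i)=\tau(z_i)$. Consider the injections $\iota$ from $J$ to the set of all indices that fix every element of $J_0$. Choose the images of $J\setminus J_0$ one at a time. Each choice excludes fewer than $k\le L$ indices, so the definition of $\tau$ gives
\begin{equation}
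\label{eq:inject}
\sum_\iota\prod_{i\in J}\Pr(Z_{\iota(i)}\ge z_i)\ge\prod_{i\in J}\tau_i(z_i).
\end{equation}
Every $i\in J\setminus\iota(J)$ has $D_i\le1$. So the bounds on $\Lambda_i$ in \eqref{eq:basic} give $R_{\iota(J)}(v)\le R_J(v)+k$.

Let $B_\iota$ be the event that $Z_{\iota(i)}\ge z_i$ for all $i\in J$ and $\sum_{j\notin\iota(J)}Y_j\ge v$. By independence, \eqref{eq:prodtau}, \eqref{eq:revchernoff} and \eqref{eq:inject},
\[
\sum_\iota P(B_\iota)\ge\tfrac14L^{-3k}\exp(-F_\pi(t)-k-4\sigma).
\]
On the other hand, $B_\iota\subseteq E_t$, and at most $M^k$ of these events occur at once, where $M:=\#\{j:Z_j>K\}$. By \eqref{eq:basic}, $\Pr(M\ge l)\le(Le^{-K})^l/l!$. For $l>L$ we have $l^k\le l^l\le e^l\,l!$. Thus
\[
\sum_\iota P(B_\iota)\le L^ke^{-\ell}+\sum_{l>L}(eLe^{-K})^l\le L^ke^{-\ell}+e^{-L}\le2L^ke^{-\ell}.
\]
Comparing the two bounds gives $F_\pi(t)\ge\ell-4k\ln L-k-4\sigma-\ln8\ge\ell-\delta$, a contradiction.
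\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Part (1).} The event $E_0$ occurs exactly when some $Z_i$ equals $n$ or all of them equal $0$. Its probability tends to $1-e^{-\beta}+e^{-\alpha-\beta}=e^{-L}$. The marginal density $w(z)=P(E_0\mid Z_1=z)/P(E_0)$ satisfies
\[
w(n)\to e^L,\qquad w(-1)\to e^L(1-e^{-\beta})=1/e .
\]
Since $\E w=1$, we have $w(0)=1+O(1/n)$ for fixed $L$, and so $n\phi(w(0))\to0$. Therefore
\[
I=n\,\E\phi(w)\longrightarrow\beta\,\phi(e^L)+\alpha\,\phi(1/e)=\frac Le+\Big(1-\frac2e\Big)L+O(1),
\]
using $\beta=e^{-L-1}+O(e^{-2L})$ and $\alpha=L+O(1)$. The claim follows from $T=\ell-I$.

\emph{Part (2).} Fix a finitely supported distribution $\rho$ with positive mean. In part (1), replace the atom at $0$ by $\rho$. Replace the value $-1$ by $-a$, where $a>n\max\{|z|:z\in\operatorname{supp}\rho\}$. Replace the value $n$ by some $b\ge na$, large enough that the new distribution has positive mean.

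The event $E_0$ occurs if $b$ is drawn, and fails if $-a$ is drawn but $b$ is not. If neither is drawn, it fails with probability exponentially small in $n$, even given one coordinate. So $w=1+O(1/n)$ on the support of $\rho$, for fixed $L$ and $\rho$, and the limits in part (1) are unchanged.

Apply this step for $L=1,2,\dots$ with sample sizes $n_L$, taking each output as the next $\rho$. Step $L$ moves the distribution by $O(L/n_L)$ in total variation. At a fixed sample size, $\ell$ and $I$ are continuous in total variation wherever $P(E_0)>0$. So if $n_L$ grows fast enough, the distributions converge, and the limit has $\ell=L+O(1)$ and $T=L/e+O(1)$ at each sample size $n_L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
We may assume that $L$ is large. Consider a finite family of thresholds with $\ell(t)\le L$ and $T(t)>CL^{11/12}\ln L$, whose levels are pairwise more than $1/2$ apart. It suffices to show that it has $O(L^{11/12}\ln L)$ members, since unit intervals centered at the levels of a maximal such family then form $\mathcal E$. The strict inequalities survive fine enough rounding. So the normalization applies, after replacing $L$ by $L+1$.

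Put $\gamma:=L^{-1/12}$, $\eta:=\gamma L$ and $\kappa_\pi:=\sum_{i\notin J}\kappa_i$. The function $\kappa_\pi$ is continuous and strictly increasing. For $\lambda'<\lambda$, since $\kappa_i'(x)=x\Lambda_i''(x)$,
\begin{equation}
\label{eq:close}
\Hel(r_{i,\lambda},r_{i,\lambda'})\le\KL{r_{i,\lambda}}{r_{i,\lambda'}}
=\int_{\lambda'}^{\lambda}(x-\lambda')\Lambda_i''(x)\,dx
\le\Big(1-\frac{\lambda'}\lambda\Big)\big(\kappa_i(\lambda)-\kappa_i(\lambda')\big).
\end{equation}
Call $\pi$ \emph{active} at $t$ if $F_\pi(t)\le\ell(t)+\delta$. Active patterns exist by \eqref{eq:active}. To each one attach the interval
\[
[a_\pi,b_\pi]:=\{\lambda\in[0,1]:|\kappa_\pi(\lambda)-\kappa_\pi(\lambda_\pi(t))|\le2\eta\}.
\]
Call $t$ \emph{regular} if $a_{\pi'}\le(1+\gamma)b_\pi$ for all active $\pi,\pi'$.

\emph{Regular thresholds have small total correlation.} Let $\lambda_0$ be the least $b_\pi$ over active patterns. For active $\pi$, the point $\lambda':=\max(a_\pi,\lambda_0)$ lies in both $[a_\pi,b_\pi]$ and $[\lambda_0,(1+\gamma)\lambda_0]$. The triangle inequality through $\lambda'$ and \eqref{eq:close} give
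\[
\sum_{i\notin J}\Hel(r_{i,\lambda_\pi(t)},r_{i,\lambda_0})\le2(2\eta)+2\gamma L=6\eta .
\]
For inactive patterns the same sum is at most $L$.

Take $q_i:=(1-s)r_{i,\lambda_0}+sm_i$, with $m_i$ from Lemma~\ref{lem:arc}, so that $r_{i,\lambda}\le Lq_i$. By \eqref{eq:elem} and convexity of $\Hel$,
\[
\KL{r_{i,\lambda}}{q_i}\le(2+\ln L)\big(\Hel(r_{i,\lambda},r_{i,\lambda_0})+sD_i\big).
\]
Lemma~\ref{lem:transfer} now gives
\[
T(t)\le(1+2s\ln L)(2+\ln L)\big(6\eta+sL+Le^{1-\delta}\big)+2\delta/s=O(L^{11/12}\ln L).
\]
So for $C$ large, no member of our family is regular.

\emph{Irregular thresholds are rare.} If $t$ is irregular, choose active $\pi,\pi'$ with $a_{\pi'}>(1+\gamma)b_\pi$. Then $b_\pi<1$ and $a_{\pi'}>0$, so
\[
\kappa_\pi(b_\pi)=\kappa_\pi(\lambda_\pi(t))+2\eta,\qquad
\kappa_{\pi'}(a_{\pi'})=\kappa_{\pi'}(\lambda_{\pi'}(t))-2\eta .
\]
Let $\Theta$ be the set of points in $[0,1]$ at which $\sum_i\kappa_i$ is a multiple of $\eta$. It has at most $1+1/\gamma$ elements. Increments of $\sum_i\kappa_i$ dominate those of $\kappa_\pi$, so some $\theta\in\Theta$ satisfies $\theta\le b_\pi$ and $\kappa_\pi(\theta)\ge\kappa_\pi(\lambda_\pi(t))+\eta$. Label $t$ by this $\theta$.

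For every pattern and every real $u$, the first-order condition for $\lambda_\pi(u)$ gives $F_\pi(u)\ge c(\pi)+\kappa_\pi(\lambda_\pi(u))$, with equality if $\lambda_\pi(u)<1$. Hence to the right of $t$, the slope of $F_\pi$ stays at most $\theta$ until $F_\pi$ has risen by $\eta$. To the left of $t$, the slope of $F_{\pi'}$ stays at least $a_{\pi'}>(1+\gamma)\theta$ until $F_{\pi'}$ has fallen by $\eta$. That is,
\begin{align}
\theta(u-t)&\ge\min\{\eta,\,F_\pi(u)-F_\pi(t)\}&&\text{for }u>t,\label{eq:right}\\
F_{\pi'}(t)-F_{\pi'}(u)&\ge\min\{\eta,\,(1+\gamma)\theta(t-u)\}&&\text{for }u<t.\label{eq:left}
\end{align}

Suppose that $t_1<t_2$ have the same label $\theta$ and that $\Delta:=\ell(t_2)-\ell(t_1)\le\eta/2$. By Lemma~\ref{lem:cost}(2), the increment of $F_\pi$ over $[t_1,t_2]$ is at least $\Delta-2\delta$ if $\pi$ is active at $t_1$. It is at most $\Delta+2\delta<\eta$ if $\pi$ is active at $t_2$. Applying \eqref{eq:right} at $t_1$ and \eqref{eq:left} at $t_2$ gives
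\[
(1+\gamma)(\Delta-2\delta)\le(1+\gamma)\,\theta\,(t_2-t_1)\le\Delta+2\delta,
\]
and so $\Delta\le6\delta/\gamma$.

Thus a window of levels of length $\eta/2$ contains $O(\delta/\gamma)$ members of the family with any one label. There are $O(1/\gamma)$ windows and $O(1/\gamma)$ labels. The family therefore has $O(\delta/\gamma^3)=O(L^{11/12}\ln L)$ members.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:is}]
\emph{Part (1).} Write $w=d\mu_t/dQ$. With the $q_i$ from the proof of Theorem~\ref{thm:main}, \eqref{eq:moment} gives
\[
s^{-1}\ln\E_{\mu_t}w^s\le L/e+O(L^{5/6}\ln L).
\]
Each dummy contributes an independent factor of mean at least one to $w^s$, by Jensen's inequality, so the dummies can be dropped. Markov's inequality then gives $\mu_t(w>a)\le e^{-L^{2/3}}$ for some $a$ with $\ln a=L/e+O(L^{5/6}\ln L)$.

The function $dQ/dP$ of the rounded variables is also a product density for the original ones. As the rounding is refined, the conditional laws of the original variables converge in total variation and the levels converge. So for the original variables there is a product $Q$ with $\mu_t(w>a)\le e^{-\sqrt\ell}$, where $\ln a=\ell/e+O(\ell^{5/6}\ln\ell)$.

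Now $\hat p_N/p$ is the average of $w$ over the draws. Split $w$ according to whether $w\le a$. Since $\E_Q[w^2;w\le a]\le a$, we get $\E|\hat p_N/p-1|\le\sqrt{a/N}+2\mu_t(w>a)$, which proves the claim.

\emph{Part (2).} Let $M$ count the nonzero coordinates, and put $k:=L-L^{2/3}$. As $n\to\infty$, $\mu_0(M=0)\to1-1/e$. On the rest of $E_0$, the number of coordinates equal to $-1$ converges in law to a Poisson variable with mean $\alpha\ge L$. So for large $L$ and then large $n$, both $\{M=0\}$ and $\{M\ge k\}$ have $\mu_0$-probability at least $1/3$.

For a product $Q$, let $\nu:=\E_QM$. Then
\[
Q(M=0)\le e^{-\nu},\qquad Q(M\ge k)\le e^{-k}\,\E_Qe^M\le e^{(e-1)\nu-k}.
\]
One of these bounds is at most $e^{-k/e}$; call the corresponding event $B$. Some draw lands in $B$ with probability at most $Ne^{-k/e}\le1/20$. The part of $\hat p_N$ from draws outside $B$ has mean at most $2p/3$, so it reaches $0.9p$ with probability at most $3/4$. Hence $\Pr(\hat p_N<0.9p)\ge1/4-1/20=1/5$.
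\end{proof}

\end{document}
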